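# A COMPARISON PRINCIPLE FOR LINEAR FINITE ELEMENT ERRORS AND A COMMON MESH FOR THE DIRICHLET EIGENVALUES OF THE LAPLACIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block eigensolver needs one mesh for many eigenfunctions. This mesh is sometimes adapted to a single function, the ground state or the torsion (landscape) function. We analyze this practice for linear finite elements and the Dirichlet Laplacian on non-tangentially accessible polyhedra, a class which contains all Lipschitz polyhedra.

Every shape regular mesh has a refinement, determined by the mesh alone and larger by a bounded factor, with the following property. On the refinement, the energy error for every right-hand side $|f|\le1$ is at most a constant times the error of the torsion function on the original mesh. Consequently, the errors of the first $s$ reciprocal eigenvalues sum to at most $C\lambda_s^{d/2}$ times the squared torsion error. This holds for every $s$, without a spectral gap or a fine mesh. The constants depend only on the dimension, the shape regularity and the accessibility constant. A similar estimate holds for the ground state, with an additional mesh-independent factor.

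**Key words.** Elliptic eigenvalue problem, adaptive finite elements, ground state, landscape function, comparison principle.

## 1. Introduction.

The eigenvalue problem

$$-\Delta u_j=\lambda_ju_j\quad\text{in }\Omega,\qquad u_j=0\quad\text{on }\partial\Omega \tag{1.1}$$

on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, is the standard model for the computation of vibration modes and bound states. The eigenvalues are $0<\lambda_1<\lambda_2\le\lambda_3\le\dots$, the eigenfunctions are orthonormal in $L^2(\Omega)$, and the *ground state* $u_1$ is positive. Linear finite elements on a triangulation $\mathcal T$ turn (1.1) into a matrix problem $Ax=\lambda Mx$ with eigenvalues $\lambda_j(\mathcal T)\ge\lambda_j$.

Neymeyr and Zhou [14] prove sharp, grid-independent estimates for a block steepest descent iteration which computes the $s$ smallest of these matrix eigenvalues. Their estimates control the algebraic error. The remaining error depends on the mesh, which all $s$ vectors of the block must share.

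### 1.1. Mesh refinement steered by one function.

The theory of adaptive methods for eigenvalue clusters [3, 11] uses error indicators from every eigenfunction in the cluster. It proves optimal rates if the cluster is separated from the rest of the spectrum and the initial mesh is fine enough.

The experiment in Section 4 of [14] proceeds differently. Its mesh is adapted to the first eigenfunction only, and yet fifteen eigenvalues are approximated well. Giani, Ovall and Pinochet-Soto [12] propose to steer the refinement by a source problem instead. For (1.1) its solution is the *torsion function*, or landscape function,

$$-\Delta u_0=1,\qquad u_0\in H_0^1(\Omega).$$

They motivate the proposal by relations between $u_0$ and the eigenfunctions, and they support it by experiments. Two known results of this kind are the following; see [10] for the first and Bucur [4] for the second.

**THEOREM 1.1.**

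1. *Every eigenfunction satisfies $|u_j|\le\lambda_j\|u_j\|_\infty\,u_0$.*
2. *Let $\Omega'\subset\Omega$ be open, with eigenvalues $\lambda_j'$ and torsion function $u_0'$. Then*
$$\frac1{\lambda_j}-\frac1{\lambda_j'}\le C(d)\,j^2\lambda_j^{d/2}\Big(\int_\Omega u_0-\int_{\Omega'}u_0'\Big).$$

Neither statement bounds a finite element error. The first compares function values, whereas the error depends on second derivatives. The second uses the pointwise monotonicity of Green's function under restriction of the domain, which is not available for a Galerkin projection. On a fixed polygon one can compare corner expansions, but the constants then depend on the polygon and on the eigenfunction.

### 1.2. Aim of this paper.

We show that domination of right-hand sides implies domination of finite element errors. Let $\Omega$ be a polyhedron of the class defined in Section 1.3, let $w$ be $u_0$ or $u_1$, and let $E$ denote the energy error of linear elements. For shape regular meshes, Theorem 3.1 gives

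$$|\Delta u|\le-\Delta w,\quad u\in H^1_0(\Omega)\qquad\Longrightarrow\qquad E(u,\mathcal T^*)\le C\,E(w,\mathcal T).$$

Here $\mathcal T^*$ is a refinement of $\mathcal T$ which does not depend on $u$ and satisfies $\#\mathcal T^*\le C\,\#\mathcal T$. The estimate also holds on $\mathcal T$ itself, with a computable factor that cannot be omitted in general.

For the eigenvalues we obtain a finite element counterpart of Bucur's inequality,

$$\sum_{j=1}^s\Big(\frac1{\lambda_j}-\frac1{\lambda_j(\mathcal T^*)}\Big)\le C\,\lambda_s^{d/2}\,E(u_0,\mathcal T)^2,\qquad s=1,2,\dots.$$

Thus one source problem supplies a mesh and an error bound for the whole spectrum. The constant is independent of $s$, of the spectral gaps, and of the numbers of corners, faces and holes. To our knowledge no such estimate has been proved for either steering function.

### 1.3. Notation and overview.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_T$ for that of $L^2(T)$, and $\langle v\rangle_B$ for the mean of $v$ over a ball $B$. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and let $R=\max_\Omega\delta$ be the inradius. We call $\Omega$ *$K$-regular*, $K\ge1$, if it has the following two properties.

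**(D1)** For $\xi\in\partial\Omega$ and $0<r\le R$, both $B(\xi,r)\cap\Omega$ and $B(\xi,r)\setminus\Omega$ contain a ball of radius $r/K$.

**(D2)** Any $x,y\in\Omega$ with $|x-y|\le R$ are joined in $\Omega$ by a curve of length at most $K|x-y|$ on which $\delta(z)\ge l(z)/K$. Here $l(z)$ is the length of the shorter of the two arcs into which $z$ divides the curve.

These are the non-tangentially accessible domains of Jerison and Kenig [13], with $R$ as the length scale. Every bounded Lipschitz domain is $K$-regular for some $K$. The conditions are local. For example, one $K$ serves for periodically perforated boxes with a fixed cubic hole in each cell and any number of cells.

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $d$, $K$ and, if meshes are involved, their shape regularity.

Section 2 constructs $\mathcal T^*$. Section 3 proves the comparison principle and draws its consequences for adaptive methods. Section 4 contains two examples on sharpness.

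## 2. The density closure of a triangulation.

Let $\Omega$ be a $K$-regular polyhedron. All triangulations are conforming. A simplex $T$ has diameter $h_T$ and barycenter $x_T$. A triangulation is *$\sigma$-regular* if each $T$ contains a ball of radius $h_T/\sigma$.

Two simplices with a common vertex $z$ are linked by a chain of simplices through facets containing $z$. Indeed, (D2) joins interior points near $z$ by a curve which stays near $z$, and this curve can be moved off the faces of dimension at most $d-2$. The number of simplices at $z$ is bounded in terms of $d$ and $\sigma$. Hence touching simplices have comparable diameters.

Let $1/h$ be the function which equals $1/h_T$ on $T\in\mathcal T$ and vanishes outside $\Omega$. Define

$$\mu_T=\sup_{r\ge h_T}\langle 1/h\rangle_{B(x_T,r)}. \tag{2.1}$$

The product $h_T\mu_T$ is large if $T$ is much coarser than the mesh is on average in some surrounding ball. For a refinement $\mathcal T^*$ of $\mathcal T$, possibly $\mathcal T$ itself, let

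$$\Gamma=\max\big(\{1\}\cup\{h_S\,\mu_T:\ S\in\mathcal T^*,\ T\in\mathcal T,\ S\subset T\}\big). \tag{2.2}$$

We call $\mathcal T^*$ a *density closure* of $\mathcal T$ if $\Gamma=1$. Demlow and Stevenson [9] enforce a different grading condition at bounded cost in order to control $L^2$ errors.

**Algorithm 1** Eigenvalue computation with one steering function $w\in\{u_0,u_1\}$:

1. **Adaptation:** *Generate a shape regular mesh $\mathcal T$ by any adaptive method for $w$.*
2. **Density closure:** *Compute (2.1) and refine each $T\in\mathcal T$ into simplices of diameter at most $1/\mu_T$, keeping the mesh conforming and shape regular.*
3. **Solution:** *Apply a block eigensolver, for instance that of [14], on the resulting mesh $\mathcal T^*$.*

**LEMMA 2.1.** *Every $\sigma$-regular $\mathcal T$ has a $\sigma^*$-regular density closure with $\#\mathcal T^*\le C\,\#\mathcal T$, where $\sigma^*$ and $C$ depend only on $d$ and $\sigma$.*

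*Proof.* Put $n_T=\lceil h_T\mu_T\rceil$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Then $\mu_T\le2^d\mathcal M(1/h)(x)$ for all $x\in T$. Since $\mathcal M$ is bounded on $L^d(\mathbb R^d)$,

$$\sum_Tn_T^d\lesssim\#\mathcal T+\int\mathcal M(1/h)^d\lesssim\#\mathcal T+\int_\Omega h^{-d}\lesssim\#\mathcal T. \tag{2.3}$$

By (2.1), touching simplices have comparable $\mu_T$ and hence comparable $n_T$.

Let $\mathcal T^0$ be the barycentric subdivision of $\mathcal T$. Order the vertices of each of its simplices by the dimension of the face whose barycenter they are. This ordering satisfies the matching condition for the bisection rule of Maubach and Traxler. Therefore the meshes $\mathcal T^j$ obtained by $j$ uniform bisections are conforming and uniformly shape regular [16]. Conformity of $\mathcal T^{j+1}$ implies that a refinement edge in $\mathcal T^j$ is the refinement edge of every simplex containing it.

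Let $\varphi$ be continuous and piecewise linear on $\mathcal T$, with the vertex values

$$\varphi(z)=j_0+d\max_{T\ni z}\log_2n_T.$$

On $T$ we have $0\le\varphi-j_0-d\log_2n_T\lesssim1$. So the oscillation of $\varphi$ on a simplex of $\mathcal T^j$ is $\lesssim2^{-j/d}$. Choose $j_0$ so large that this oscillation is at most $1$ for $j>j_0$.

For $j=0,1,\dots$ bisect those $S\in\mathcal T^j$ whose refinement edge has a midpoint $p$ with $\varphi(p)>j$. Each such $S$ is present when its turn comes. To see this for $j\ge1$, note that the corresponding midpoint $p'$ of its parent is a vertex of $S$. The inequality $\varphi(p')>j-1$ follows from $\varphi\ge j_0$ if $j\le j_0$, and from the oscillation bound otherwise. By induction the parent has been bisected. Thus each round bisects complete edge patches and preserves conformity.

A final simplex inside $T$ has a level between $\min_T\varphi$ and $\max_T\varphi+1$. For large $j_0$ its diameter is at most $h_T/n_T\le1/\mu_T$. Moreover, $T$ contains $\lesssim n_T^d$ final simplices, and (2.3) completes the proof. □

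## 3. Error analysis.

Let $\mathcal S(\mathcal T)\subset H_0^1(\Omega)$ be the space of linear finite elements. We measure errors by

$$E(u,\mathcal T)=\min_{v\in\mathcal S(\mathcal T)}\|\nabla(u-v)\|,\qquad \mathcal E_s(\mathcal T)=\sum_{j=1}^s\Big(\frac1{\lambda_j}-\frac1{\lambda_j(\mathcal T)}\Big),$$

with $1/\lambda_j(\mathcal T)=0$ for $j>\dim\mathcal S(\mathcal T)$. Every term of $\mathcal E_s$ is nonnegative. Throughout this section $w\in\{u_0,u_1\}$ and $g=-\Delta w$, so that $g=1$ or $g=\lambda_1u_1$.

**THEOREM 3.1.** *Let $\Omega$ be a $K$-regular polyhedron. Let $\mathcal T$ and its refinement $\mathcal T^*$ be $\sigma$-regular, and let $\Gamma$ be given by (2.2). The following estimates hold with $C=C(d,K,\sigma)$.*

*1. Source problems: If $u\in H_0^1(\Omega)$ and $|\Delta u|\le g$, then*

$$E(u,\mathcal T^*)\le C\,\Gamma\,E(w,\mathcal T). \tag{3.1}$$

*2. Eigenvalue problems: For every $s\ge1$,*

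$$\mathcal E_s(\mathcal T^*)\le C\,\Gamma^2\lambda_s^{d/2}\,E(u_0,\mathcal T)^2 \tag{3.2}$$

*and*

$$\mathcal E_s(\mathcal T^*)\le C\,\Gamma^2\kappa_s^2\,\frac{\lambda_2}{\lambda_2-\lambda_1}\,\mathcal E_1(\mathcal T)\quad\text{with}\quad\kappa_s^2=\sup_\Omega\sum_{j=1}^s\frac{u_j^2}{u_1^2}. \tag{3.3}$$

The number $\kappa_s$ does not depend on the mesh. It is finite by intrinsic ultracontractivity; see [7] for Lipschitz domains and [1] for non-tangentially accessible domains.

The main step is a weighted comparison of Hessians in which no mesh appears.

**THEOREM 3.2.** *Let $\Omega$ be $K$-regular, not necessarily polyhedral. There is a $\Lambda=\Lambda(d,K)$ with the following property. Let $0\le\varrho^*\le\varrho$ be measurable weights, and let $N\ge1$ be such that*

$$\varrho^*(x)^2\le N\langle\varrho^2\rangle_{B(z,t)} \tag{3.4}$$

*whenever $B(z,2t)\subset\Omega$, $x\in\Omega$, $|x-z|\le\Lambda t$ and $\delta(x)\le\Lambda t$. Then every $u\in H_0^1(\Omega)$ with $|\Delta u|\le g$ satisfies*

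$$\|\varrho^*D^2u\|^2\lesssim N\|\varrho D^2w\|^2.$$

For example, one may take $\varrho^*=\varrho=\delta^a$ with $a\ge0$. In this weighted scale no eigenfunction is less regular than the ground state.

The proof rests on an alternative which holds at each boundary point and each scale. If $w$ is far from affine, then its Hessian is so large that the bound $|u|\le w$ suffices. If $w$ is nearly affine, then the boundary is nearly flat, and $u$ approaches a multiple of $w$ at the next scale. The approximation by multiples of $w$ is modeled on proofs of higher order boundary Harnack inequalities [8]. Here the flatness is deduced from $w$ and is not assumed.

By (D1), $u$ and $w$ are continuous on $\overline\Omega$ and vanish on $\partial\Omega$. We extend them by zero. The maximum principle gives $|u|\le w$. For $\xi\in\partial\Omega$ let $\bar w(\xi,r)$ and $\bar g(\xi,r)$ be the suprema of $w$ and $g$ over $\Omega\cap B(\xi,r)$.

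The first lemma adapts classical facts on positive harmonic functions. Part d) is Carleson's estimate, cf. [13].

**LEMMA 3.3.** *There are $\alpha,\nu>0$, depending only on $d$ and $K$, such that:*

*a) $\delta^2g\lesssim w\lesssim R^2g$ in $\Omega$.*

*b) For $x\in\Omega$, on $B(x,\delta(x)/2)$ one has $w(x)\lesssim w$ and $|D^kw|\lesssim w(x)/\delta(x)^k$ for $0\le k\le3$.*

*c) $\bar w(\xi,t)\lesssim(t/r)^\alpha\,\bar w(\xi,r)$ for $0<t\le r\le R$.*

*d) $\bar w(\xi,r)\lesssim(r/\delta(x))^\nu\,w(x)$ for $r\le R/3$ and $x\in\Omega\cap B(\xi,r)$.*

*Proof.* The function $u_0(y)-(\delta(x)^2-|y-x|^2)/(2d)$ is harmonic and nonnegative in $B(x,\delta(x))$. The function $u_1(y)\exp(\sqrt{\lambda_1}\,t)$ is positive and harmonic in $\Omega\times\mathbb R$, and $\lambda_1R^2\lesssim1$ by domain monotonicity. These facts give the first inequality in a). With Harnack's inequality and interior derivative estimates they also give b).

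The zero extension satisfies $\Delta w\ge-g1_\Omega$. Hence

$$w(x)\le\langle w\rangle_{B(x,t)}+t^2\sup_{\Omega\cap B(x,t)}g. \tag{3.5}$$

Put $q=1-(2K)^{-d}$. At a maximum point of $w$, (3.5) with $t=2R$ and (D1) yield $\max w\le q\max w+4R^2\max g$. This means $u_0\lesssim R^2$ or $\lambda_1R^2\gtrsim1$, respectively, and completes a).

In the same way, (3.5) on the balls $B(x,2t)$ with $x\in B(\xi,t)$ gives

$$\bar w(\xi,t)\le q\,\bar w(\xi,3t)+4t^2\bar g(\xi,r)\qquad(3t\le r).$$

Further, $r^2\bar g(\xi,r)\lesssim\bar w(\xi,r)$. For $u_0$ this follows from a) and (D1), and for $u_1$ from $\lambda_1R^2\lesssim1$. Iteration proves c).

By b) we have $|\nabla\log w|\lesssim1/\delta$. Integration along the curve from (D2) gives, for a suitable $\nu$,

$$w(y)\lesssim(r/\delta(y))^\nu(r/\delta(x))^\nu\,w(x),\qquad y\in\Omega\cap B(\xi,2r). \tag{3.6}$$

Let $y$ maximize $(2r-|y-\xi|)^\nu w(y)$ in $B(\xi,2r)$, and put $t=2r-|y-\xi|$. Then $w\le2^\nu w(y)$ on $B(y,t/2)$. If $\delta(y)<t/4$, then c) at a boundary point nearest to $y$ gives $w(y)\lesssim(\delta(y)/t)^\alpha w(y)$. So $\delta(y)\gtrsim t$ in every case. Now $r^\nu\bar w(\xi,r)\le t^\nu w(y)$ and (3.6) prove d). □

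Let $r_0=R/(12K)$ and $0<\tau\le1/(2K)$. A *test ball* for $(\xi,r)$ is a ball $B(z,\tau r)$ with $z\in\Omega\cap B(\xi,4Kr)$ and $\delta(z)\ge2\tau r$. We measure the size of $D^2w$ by

$$Y_\tau(\xi,r)=\sup\Big\{\inf_B|D^2w|:\ B\text{ is a test ball for }(\xi,r)\Big\}.$$

The center $x_0$ of the interior ball in (D1) is the center of a test ball. For $r\le r_0$ we have $g\gtrsim\bar g(\xi,r)$ on that ball, by Lemma 3.3 b) and d). Since $g\lesssim|D^2w|$,

$$\bar g(\xi,r)\lesssim Y_\tau(\xi,r). \tag{3.7}$$

**LEMMA 3.4.** *For every $\varepsilon>0$ there is a $\tau=\tau(d,K,\varepsilon)$ such that, for all $\xi\in\partial\Omega$ and $r\le r_0$, at least one of the following holds:*

*(i) $\tau\,\bar w(\xi,r)\le r^2Y_\tau(\xi,r)$.*

*(ii) Some affine function $\ell$ satisfies $|w-\ell|\le\varepsilon\,\bar w(\xi,r)$ on $\Omega\cap B(\xi,r)$.*

*Proof.* Put $m=\bar w(\xi,r)$. Lemma 3.3 d) with $x=x_0$ gives $\bar w(\xi,4Kr)\lesssim m$. For a parameter $0<t\le1/2$ let

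$$U=\{z\in\Omega\cap B(\xi,4Kr):\ \delta(z)\ge tr/(2K^2)\}.$$

Suppose first that $|D^2w|\le tm/r^2$ on $U$. Let $\ell$ be the affine Taylor polynomial of $w$ at $x_0$, so that $|\nabla\ell|\lesssim m/r$.

Take $y\in\Omega\cap B(\xi,r)$. If $\delta(y)\ge tr$, put $y'=y$. Otherwise let $\zeta$ be a boundary point nearest to $y$, and let $y'$ be the center of the interior ball of $B(\zeta,tr)$. The curve from $x_0$ to $y'$ given by (D2) has length at most $3Kr$. On it $\delta\ge\min\{\delta(x_0),\delta(y')\}/(K+1)$, so it lies in $U$. Two integrations along the curve yield $|w(y')-\ell(y')|\lesssim tm$.

If $y'\ne y$, then $|\ell(y)-\ell(y')|\lesssim tm$, and $w(y)+w(y')\lesssim t^\alpha m$ by Lemma 3.3 c). Thus $|w(y)-\ell(y)|\lesssim(t+t^\alpha)m$. Fix $t$ so small that this implies (ii).

In the remaining case $|D^2w(z)|>tm/r^2$ for some $z\in U$. On $B(z,\delta(z)/2)$ we have $|D^3w|\lesssim m/(tr)^3$. If $\tau$ is a small multiple of $t^4$, then $B(z,\tau r)$ is a test ball on which $|D^2w|\ge\tau m/r^2$. This is (i). □

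The local distance of $u$ from the multiples of $w$ is

$$X(\xi,r)=\min_{c\in\mathbb R}\ \sup_{B(\xi,r)}|u-cw|.$$

Since $|u|\le w$, we have $X\le\bar w$, and the minimum is attained with $|c|\le1$.

**LEMMA 3.5.** *There is a $C_0=C_0(d)\ge1$ such that for every $0<\theta\le1/16$*

$$X(\xi,\theta r)\le C_0\theta^2X(\xi,r)+C_1r^2Y_\tau(\xi,r)\qquad(\xi\in\partial\Omega,\ r\le r_0),$$

*where $\tau$ and $C_1$ depend only on $d$, $K$ and $\theta$.*

*Proof.* Apply Lemma 3.4 with $\varepsilon=\min\{\theta^2/4,\,1/(8K)\}$. In case (i) the claim follows from $X\le\bar w$.

In case (ii) we scale to $\xi=0$, $r=1$ and $\bar w(0,1)=1$. We abbreviate $B=B(0,1)$, $X=X(0,1)$ and $\bar g=\bar g(0,1)$. The constants $C$ in this proof depend only on $d$.

Since $|\ell(0)|\le\varepsilon$, after a rotation

$$|w-ax_d|\le2\varepsilon\quad\text{on }\overline\Omega\cap B,\qquad a\ge1-2\varepsilon\ge1/2. \tag{3.8}$$

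Hence $x_d\ge-4\varepsilon$ on $\Omega\cap B$, and $|x_d|\le4\varepsilon$ on $\partial\Omega\cap B$. The cap $B\cap\{x_d>4\varepsilon\}$ is connected, avoids $\partial\Omega$, and meets the interior ball from (D1). It is therefore contained in $\Omega$.

Let $v=u-cw$ with $|c|\le1$ and $|v|\le X$ on $B$. Then $|\Delta v|\le2\bar g$ in $\Omega\cap B$. Write $x=(x',x_d)$. For $|y'|\le1/2$ consider the barrier

$$\psi(x)=(16X+\bar g)\big(|x'-y'|^2+d\,t(2-t)\big),\qquad t=x_d+4\varepsilon.$$

It satisfies $-\Delta\psi\ge2\bar g$. On the boundary of $\Omega\cap B$ it is nonnegative, and it is at least $X$ where $|x|=1$. Indeed, at such a point either $|x'|\ge3/4$ or $t\ge1/2$. Thus $|v|\le\psi$ in $\Omega\cap B$. Evaluation at $x'=y'$ gives

$$|v|\le C\varepsilon(X+\bar g)\quad\text{on }B(0,1/2)\cap\{x_d\le4\varepsilon\}. \tag{3.9}$$

Let $p=(0,4\varepsilon)$ and $H=B(p,1/4)\cap\{x_d>4\varepsilon\}\subset\Omega$. Let $\tilde v$ be the bounded harmonic function in $H$ which equals $v$ on the spherical part of $\partial H$ and zero on the flat part. By (3.9) and the maximum principle, $|v-\tilde v|\le C(\varepsilon X+\bar g)$ in $H$.

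Odd reflection extends $\tilde v$ harmonically to $B(p,1/4)$, with $|\tilde v|\le X$. So there is a number $b$ with $|b|\le CX$ and

$$|\tilde v(x)-b(x_d-4\varepsilon)|\le CX|x-p|^2\qquad(|x-p|\le1/8).$$

On $\Omega\cap B(0,\theta)$ we use these estimates where $x_d>4\varepsilon$, and (3.9) elsewhere. With (3.8) and $4\varepsilon\le\theta^2$ this gives

$$|v-(b/a)w|\le C(\theta^2X+\bar g)\quad\text{on }B(0,\theta).$$

Scaling back and (3.7) complete the proof. □

*Proof (of Theorem 3.2).* We begin with a volume estimate. By (D1) there is an integer $p=p(d,K)$ with the following property. If a cube of side at most $2R$ is divided into $p^d$ equal subcubes, then on one of them $\delta$ is at least its side length. Discarding that subcube and repeating in the others yields a $\beta=\beta(d,K)>0$ with

$$|B(z,r)\cap\{\delta<t\}|\lesssim(t/r)^\beta r^d\qquad(0<t\le r\le R). \tag{3.10}$$

Fix $\theta\le1/16$ with $2C_0^2\theta^\beta\le1/2$, and take $\tau$ from Lemma 3.5. Both depend only on $d$ and $K$. Put $r_j=\theta^jr_0$ and $\Lambda=\max\{25,5K/\tau\}$.

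By Lemma 3.3 a) and (3.7) we have $X(\xi,r_0)\lesssim r_0^2Y_\tau(\xi,r_0)$. Induction with Lemma 3.5 gives

$$r_j^{-2}X(\xi,r_j)\lesssim\sum_{i=0}^jC_0^{j-i}\,Y_\tau(\xi,r_i).$$

By the Cauchy–Schwarz inequality and (3.7),

$$r_j^{-4}X(\xi,r_j)^2+\bar g(\xi,r_j)^2\lesssim\sum_{i=0}^j(2C_0^2)^{j-i}\,Y_\tau(\xi,r_i)^2. \tag{3.11}$$

Vitali's lemma provides disjoint balls $B_k=B(y_k,\delta_k/20)$, with $y_k\in\Omega$ and $\delta_k=\delta(y_k)$, such that the balls $W_k=B(y_k,\delta_k/4)$ cover $\Omega$. On the concentric balls $2W_k$ the interior $H^2$ estimate reads

$$\langle|D^2v|^2\rangle_{W_k}\lesssim\delta_k^{-4}\sup_{2W_k}|v|^2+\sup_{2W_k}|\Delta v|^2. \tag{3.12}$$

Let $\omega$ be the measure $\varrho^2|D^2w|^2dx$. Since $\varrho^*\le\varrho$, it suffices to find numbers $|c_k|\le1$ with

$$\sum_kI_k\lesssim N\omega(\Omega),\qquad I_k=\int_{W_k}(\varrho^*)^2|D^2(u-c_kw)|^2.$$

If $2\delta_k>r_0$, take $c_k=0$. By Lemma 3.3 a) and b), the right-hand side of (3.12) for $v=u$ is $\lesssim g(y_k)^2\lesssim\inf_{B_k}|D^2w|^2$. Then (3.4) for the ball $B_k$ gives $I_k\lesssim N\omega(B_k)$. These terms sum to $\lesssim N\omega(\Omega)$.

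Every other $k$ belongs to exactly one of the sets $J_j=\{k:\ r_{j+1}<2\delta_k\le r_j\}$, $j\ge0$. For $k\in J_j$ let $\xi_k$ be a boundary point nearest to $y_k$, and let $c_k$ be optimal for $X(\xi_k,r_j)$. Note that $2W_k\subset B(\xi_k,r_j)$.

For $i\le j$, each test ball for $(\xi_k,r_i)$ lies in $L_i\cap B(y_k,6Kr_i)$, where

$$L_i=\{x\in\Omega:\ \tau r_i\le\delta(x)\le5Kr_i\}.$$

Condition (3.4) applies to this test ball and to every $x\in W_k$. Therefore

$$\sup_{W_k}(\varrho^*)^2\cdot Y_\tau(\xi_k,r_i)^2\lesssim Nr_i^{-d}\,\omega\big(L_i\cap B(y_k,6Kr_i)\big).$$

Together with (3.11) and (3.12) this yields

$$I_k\lesssim N\sum_{i=0}^j(2C_0^2)^{j-i}\,\frac{|B_k|}{r_i^d}\,\omega\big(L_i\cap B(y_k,6Kr_i)\big).$$

Fix $z\in L_i$. The disjoint balls $B_k$ with $k\in J_j$ and $|y_k-z|<6Kr_i$ lie in $B(z,7Kr_i)\cap\{\delta<r_j\}$. By (3.10) their total volume is $\lesssim\theta^{\beta(j-i)}r_i^d$. Fubini's theorem gives

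$$\sum_j\sum_{k\in J_j}I_k\lesssim N\sum_i\omega(L_i)\sum_{j\ge i}(2C_0^2\theta^\beta)^{j-i}\lesssim N\omega(\Omega),$$

because the layers $L_i$ have bounded overlap. □

To return to finite elements, define $\varrho_{\mathcal T}(x)=\operatorname{dist}(x,\partial T)$ for $x\in T\in\mathcal T$. The next lemma combines Veeser's localization of the best approximation error [17] with Verfürth's bubble functions [18].

**LEMMA 3.6.** *Let $\mathcal T$ be a $\sigma$-regular triangulation of a $K$-regular polyhedron, and let $u\in H_0^1(\Omega)\cap H^2_{\rm loc}(\Omega)$. Then*

$$E(u,\mathcal T)\lesssim\|\varrho_{\mathcal T}D^2u\|\qquad\text{and}\qquad\|\varrho_{\mathcal T}D^2w\|\lesssim E(w,\mathcal T).$$

*Proof.* Let $P_Tu$ be the affine function for which $u-P_Tu$ and its gradient have mean zero on $T$. Put $e_T(u)=\|\nabla(u-P_Tu)\|_T$.

By the trace and Poincaré inequalities, $|P_Tu-P_{T'}u|\lesssim h_T^{1-d/2}(e_T(u)+e_{T'}(u))$ on a common facet of $T$ and $T'$. Similarly, $|P_Tu|\lesssim h_T^{1-d/2}e_T(u)$ on a boundary facet. Define $v\in\mathcal S(\mathcal T)$ by giving each interior vertex the value of one adjacent $P_Tu$. The facet chains from Section 2 show, for every vertex $z$ of $T$, that

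$$|v(z)-P_Tu(z)|\lesssim h_T^{1-d/2}\sum_{T'\ni z}e_{T'}(u).$$

Hence $E(u,\mathcal T)^2\lesssim\sum_Te_T(u)^2$. The weighted Poincaré inequality $\min_c\|\phi-c\|_T\lesssim\|\varrho_{\mathcal T}\nabla\phi\|_T$ of [2], applied to the components of $\nabla u$, proves the first claim.

For the second claim, apply interior $H^2$ estimates to $w-P_Tw$ and sum over a Whitney cover of $T$. This gives

$$\|\varrho_{\mathcal T}D^2w\|_T\lesssim e_T(w)+h_T\|g\|_T.$$

Let $q=P_Tg$. Then $\|g-q\|_T\lesssim e_T(w)/h_T$. For $u_0$ the left-hand side is zero. For $u_1$ the bound follows from Poincaré's inequality and $\lambda_1h_T^2\lesssim1$. With the product $b_T$ of the barycentric coordinates of $T$ we obtain

$$\|q\|_T^2\lesssim\int_Tq^2b_T=\int_T\nabla(w-P_Tw)\cdot\nabla(qb_T)+\int_T(q-g)qb_T\lesssim\frac{e_T(w)}{h_T}\|q\|_T.$$

Thus $h_T\|g\|_T\lesssim e_T(w)$. Finally, $\sum_Te_T(w)^2\le E(w,\mathcal T)^2$. □

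*Proof (of Theorem 3.1).*

**1.** Put $\varrho=\varrho_{\mathcal T}$ and $\varrho^*=\varrho_{\mathcal T^*}$, so that $\varrho^*\le\varrho\le\delta$. By Theorem 3.2 and Lemma 3.6 it suffices to verify (3.4) with $N\lesssim\Gamma^2$. Let $x,z,t$ be as in (3.4), and put $B=B(z,t)$ and $\mu=\langle1/h\rangle_{2B}$.

Suppose that $T'\in\mathcal T$ meets $B$, and let $m=\min\{h_{T'},t\}$. For $\eta>0$ the set $T'\cap B\cap\{\varrho<\eta\}$ has volume $\lesssim\eta m^{d-1}$. Shrinking $T'$ towards a point of $T'\cap B$ shows that $|T'\cap2B|\gtrsim m^d$. Summation over $T'$ gives

$$|B\cap\{\varrho<\eta\}|\lesssim\eta\,(\mu+1/t)\,|B|.$$

Choosing $\eta$ as a small multiple of $(\mu+1/t)^{-1}$ we obtain

$$\langle\varrho^2\rangle_B\gtrsim(\mu+1/t)^{-2}. \tag{3.13}$$

Let $x\in T\in\mathcal T$. We claim that $\mu\lesssim\mu_T+1/t$. Let $\Lambda'=\Lambda'(d,K,\sigma)$ be large.

If $h_T\le\Lambda't$, then $2B\subset B(x_T,r)$ with $r=h_T+(\Lambda+2)t\lesssim t$. Hence $\mu\lesssim\mu_T$.

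If $h_T>\Lambda't$, then $(\Lambda+2)t\le R$, because $h_T\le\sigma R$. So (D2) joins $x$ to each $y\in2B$ by a curve of length at most $K(\Lambda+2)h_T/\Lambda'$. The sum of the hat functions of all vertices of $T$ equals $1$ at $x$ and has a gradient $\lesssim1/h_T$. For large $\Lambda'$ it is therefore positive at $y$. Thus $2B$ meets only simplices which touch $T$, and $\mu\lesssim1/h_T\le1/t$. This proves the claim.

Now $\varrho^*(x)\le\Gamma/\mu_T$ and $\varrho^*(x)\le\delta(x)\le\Lambda t$. Hence $\varrho^*(x)\lesssim\Gamma(\mu+1/t)^{-1}$, and (3.13) gives (3.4).

**2.** Let $G=(-\Delta)^{-1}$, and let $G^*$ be the Galerkin solution operator on $\mathcal T^*$. Both are self-adjoint and nonnegative on $L^2(\Omega)$, with eigenvalues $1/\lambda_j$ and $1/\lambda_j(\mathcal T^*)$. Put $Qf=\nabla(G-G^*)f$. Galerkin orthogonality gives

$$(f,(G-G^*)f)=\|Qf\|^2=E(Gf,\mathcal T^*)^2.$$

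By Ky Fan's maximum principle, $\sum_{j\le s}(u_j,G^*u_j)\le\sum_{j\le s}1/\lambda_j(\mathcal T^*)$. Therefore

$$\mathcal E_s(\mathcal T^*)\le\sum_{j=1}^s\|Qu_j\|^2.$$

We estimate this sum by the Gaussian argument for the little Grothendieck inequality, cf. [15]. Let $\zeta_1,\dots,\zeta_s$ be independent standard normal variables, and put

$$F=\Big(\sum_{j\le s}u_j^2\Big)^{1/2},\qquad f_\zeta=F\operatorname{sign}\Big(\sum_{j\le s}\zeta_ju_j\Big).$$

Then $|f_\zeta|\le F$ and $\mathbb E(\zeta_jf_\zeta)=\sqrt{2/\pi}\,u_j$. Bessel's inequality and (3.1) yield

$$\sum_{j=1}^s\|Qu_j\|^2\le\frac\pi2\,\mathbb E\|Qf_\zeta\|^2\lesssim\Gamma^2\sup_\Omega(F/g)^2\,E(w,\mathcal T)^2. \tag{3.14}$$

The Dirichlet heat kernel is dominated by the free one, so $F^2\le e^{t\lambda_s}(4\pi t)^{-d/2}$ for all $t>0$. The choice $t=1/\lambda_s$ gives $F^2\le\lambda_s^{d/2}$. With $w=u_0$ this proves (3.2).

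For $w=u_1$ we have $\sup F/g=\kappa_s/\lambda_1$. It remains to show that

$$\frac{E(u_1,\mathcal T)^2}{\lambda_1^2}\le\frac{\lambda_2}{\lambda_2-\lambda_1}\,\mathcal E_1(\mathcal T).$$

This is clear if $\mathcal S(\mathcal T)=\{0\}$. Otherwise let $\phi$ be the angle, in the energy inner product, between $u_1$ and a discrete ground state. Then $E(u_1,\mathcal T)^2\le\lambda_1\sin^2\phi$ and $1/\lambda_1(\mathcal T)\le\cos^2\phi/\lambda_1+\sin^2\phi/\lambda_2$. These two inequalities give the claim, and (3.3) follows. □

### 3.1. Consequences for adaptive methods.

Lemma 2.1 and Theorem 3.1 with $\Gamma=1$ immediately transfer convergence rates from the steering function to the spectrum.

**COROLLARY 3.7.** *Let $(\mathcal T_l)$ be $\sigma$-regular triangulations of a $K$-regular polyhedron, let $\mathcal T_l^*$ be their density closures from Lemma 2.1, and let $\gamma>0$.*

1. *If $E(u_0,\mathcal T_l)^2\le c\,(\#\mathcal T_l)^{-\gamma}$ for all $l$, then for all $s$ and $l$*
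$$\mathcal E_s(\mathcal T_l^*)\le C(d,K,\sigma,\gamma)\,c\,\lambda_s^{d/2}(\#\mathcal T_l^*)^{-\gamma}.$$
2. *If $\mathcal E_1(\mathcal T_l)=O((\#\mathcal T_l)^{-\gamma})$, then $\mathcal E_s(\mathcal T_l^*)=O((\#\mathcal T_l^*)^{-\gamma})$ for every $s$.*

Since $\mathcal E_1\le\mathcal E_s$, no sequence of meshes has a better rate for $\mathcal E_s$ than for $\mathcal E_1$. Suppose that an adaptive method attains the best rate for $\lambda_1$ within a class of meshes, cf. [6]. After the density closure it then matches, for every $s$, the best rate for $\mathcal E_s$ in that class.

For $u_0$, the standard adaptive method attains the best rate among bisection meshes without requiring a fine initial mesh [5]. Moreover, $E(u_0,\mathcal T)$ is equivalent to the usual residual estimator [18]. As $\lambda_s\le\lambda_s(\mathcal T^*)$, inequality (3.2) becomes an a posteriori bound for all discrete eigenvalues that uses only this one estimator.

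Finally, $f=1$ is itself a right-hand side with $|f|\le1$. In the worst case over such $f$, a separate mesh for each $f$ is therefore no better than one common mesh, up to constants in the error, the number of elements and the shape regularity.

## 4. Examples.

Both examples are analytical.

*Example I – The factor $\Gamma$ cannot be omitted.* On the unit square let

$$u_1=2\sin(\pi x_1)\sin(\pi x_2),\qquad u=\tfrac25\sin(2\pi x_1)\sin(\pi x_2).$$

Then $u$ is an eigenfunction, and $|\Delta u|\le-\Delta u_1$. At $p=(1/2,0)$ the Hessian of $u_1$ vanishes, but that of $u$ does not.

For small $t$ take a mesh $\mathcal T_t$ which has a triangle of diameter comparable to $t$ at $p$, and which has diameters at most $t^3$ outside $B(p,Ct)$. Such meshes can be uniformly shape regular: surround the large triangle by layers whose thickness and element size are both comparable to $2^{-k}t$, $k=1,2,\dots$.

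Lemma 3.6 gives $E(u_1,\mathcal T_t)\lesssim t^3$, while the large triangle gives $E(u,\mathcal T_t)\gtrsim t^2$. So the ground state can be resolved arbitrarily much better than the next eigenfunction. The density closure removes such isolated coarse regions.

*Example II – The exponent $d/2$ cannot be lowered.* Triangulate the unit cube uniformly by congruent simplices. Then $h_T\mu_T\le1$, so $\mathcal T$ is its own density closure. Let $n=\dim\mathcal S(\mathcal T)$ and $s=2n$.

Since $u_0\in H^2(\Omega)$, we have $E(u_0,\mathcal T)^2\lesssim n^{-2/d}$. By Weyl's law $\lambda_s^{d/2}$ is comparable to $n$. The terms with $j>n$ give $\mathcal E_s(\mathcal T)\ge n/\lambda_{2n}\gtrsim n^{1-2/d}$. Both sides of (3.2) therefore have the same order as $n\to\infty$.

## 5. Conclusion.

For linear elements and the Dirichlet Laplacian on a $K$-regular polyhedron, one positive function controls the discretization error of the whole spectrum. The mesh must first pass through the density closure, which enlarges it by a bounded factor. With the torsion function, the constants depend only on the dimension, the shape regularity and $K$. With the ground state, the convergence rate is inherited by every finite set of eigenvalues, but the constant contains $\kappa_s$ and the first spectral gap. The factor $\kappa_s$ can be large when the ground state is localized.

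The constants have not been made explicit. The proof does not cover higher order elements, cracks, discontinuous coefficients or Neumann conditions. In particular, the test problem of [14], which has a curved boundary and a Neumann side, and the $hp$ discretizations of [12] lie outside Theorem 3.1.
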